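# Losing Latent Variables by Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matching-based deconvolution when the random permutation is drawn afresh at every iteration, as proposed by Mallows (2007). We find that the algorithm can abandon the true latent distribution even when it is started there. Suppose the errors have two power tails of index $\alpha$, and the latent variable has lighter tails. After $O(\log N)$ iterations, from any starting values, the tails of the estimate are an explicit multiple of the tails of the errors. The multiple is positive if and only if $\alpha<2$, and it equals one for Cauchy errors. We also prove that the algorithm is consistent in the normal model, and that its stationary distribution can be inconsistent when the error density is arbitrarily close to normal. These results disprove Mallows' conjecture that the method is consistent whenever the model is identified.

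## 1 Introduction

In this paper we ask whether a deconvolution algorithm that is handed the right answer will keep it. The model is $Y=X+Z$, where $X$ is latent and $Z$ is an independent error. The algorithm is Mallows' (2007) "deconvolution by simulation". It pairs pseudo-observations of $X$ with errors at random, matches the sums to the outcomes by rank, and subtracts the errors from the matched outcomes. It then reshuffles and repeats.

The case for this method is that one iteration turns a sample from the distribution of $X$ into approximately another such sample. Mallows left open why the iteration should converge from remote starting values. On the basis of experiments, he suggested that its stationary distribution is consistent in every identified model. Arellano and Bonhomme (2019) built their matching estimator on his idea. They hold the permutation fixed, constrain the pseudo-observations, and prove consistency. For the original algorithm they recall Mallows' argument, and they record that consistency is an open question.

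Neither paper asks whether the truth is *stable* under the iteration, or what the algorithm estimates if it is not. We show that stability can fail. Any mismatch between predictions and outcomes is absorbed by the pseudo-observations. After reshuffling it acts as new noise, which may produce a larger mismatch.

A population calculation illustrates this. Let $Z$ be standard Cauchy, and let $X$ be Cauchy with scale $a<1$. Let the current pseudo-observation $\widehat X$ be Cauchy with scale $\theta>a$. Matching by rank multiplies $\widehat X+Z$ by $\tau=(1+a)/(1+\theta)<1$. The new pseudo-observation is $\tau\widehat X-(1-\tau)Z$, and its scale $\theta'$ satisfies
$$\theta'-1=\tau(\theta-1).$$
However close $\theta$ is to $a$, the scale converges to one. The iteration recovers the distribution of the *error*.

Our main result shows that sampling error sets off this instability, whatever the starting values, for every latent distribution with lighter tails than the errors. It gives the tails of the resulting estimate exactly, and it locates a threshold at tail index two. Two further results concern light-tailed errors. The algorithm is consistent when $X$ and $Z$ are normal. Yet it can be inconsistent with a bounded latent variable and analytic, nearly normal errors. To our knowledge, neither consistency nor inconsistency of this Markov chain had been proved in any model.

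Related work on Wasserstein deconvolution, such as Rigollet and Weed (2019) and Craig *et al.* (2026), studies minimizers of a fixed criterion. In simulation-based estimation it is customary to hold the draws fixed during the search (McFadden, 1989). In our setting, re-drawing them can change the probability limit. Our light-tailed results use two standard ideas: limits of stationary distributions are invariant for the limiting dynamics (e.g., Benaïm, 1998), and stationary probabilities can be bounded by comparing the costs of rare transitions (Freidlin and Wentzell, 1984). We compute these costs using the large deviation principle for permutations of Trashorras (2008).

Section 2 describes the two estimators. Sections 3 and 4 treat heavy-tailed and light-tailed errors, and Section 5 concludes. All proofs are in the appendix.

## 2 Deconvolution by simulation

### 2.1 Algorithm

We observe $Y_1,\dots,Y_N$ and $Z_1,\dots,Z_N$, the first terms of two independent i.i.d. sequences distributed as $Y$ and $Z$. We write $F_X$ for the cdf of $X$, and likewise for other variables and distributions.

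**Algorithm (Mallows, 2007).** Choose $\widehat X^{(0)}\in\mathbb R^N$. For $t=0,1,\dots$:

- *(Reshuffling)* Draw a new uniform permutation $\sigma_t$. Set $\widetilde Z_i=Z_{\sigma_t(i)}$ and $S_i=\widehat X^{(t)}_i+\widetilde Z_i$.
- *(Matching)* Let $\widetilde Y_i$ be the outcome that has the same rank as $S_i$, with ties broken by any fixed rule.
- *(Update)* Set $\widehat X^{(t+1)}_i=\widetilde Y_i-\widetilde Z_i$.

Let $\widehat\mu_t$ and $\widehat F_t$ be the empirical distribution and cdf of $\widehat X^{(t)}$. The starting values may depend on anything except the permutations. For example, they may be the true latent values behind $Y_1,\dots,Y_N$. Given the data, the iterates for $t\ge1$ form a Markov chain on a finite set, so we may also start from any of its stationary distributions.

### 2.2 Comparison to Arellano and Bonhomme (2019)

Arellano and Bonhomme draw a single permutation. They minimize $\sum_i(\widetilde Y_i-S_i)^2$ subject to
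$$|\widehat X_i|\le\overline C,\qquad \underline C\le (N+1)(\widehat X_{i+1}-\widehat X_i)\le\overline C,$$
where we take the constants $0<\underline C<\overline C$ to be fixed. Their consistency result assumes bounded errors. For comparison with what follows, we note that a first moment is enough.

**Proposition 1.** *Suppose that $\mathbb E|Z|<\infty$, that the characteristic function of $Z$ has no real zeros, and that $F_X^{-1}$ is bounded by $\overline C$ with slopes in $[\underline C,\overline C]$. Then the fixed-permutation estimator satisfies*
$$\max_i\Big|\widehat X_i-F_X^{-1}\Big(\frac{i}{N+1}\Big)\Big|=o_p(1).$$

## 3 Heavy-tailed errors

In this section we characterize the tails of Mallows' estimate.

**Assumption 1.** *There are $\alpha>0$ and $c_Z>0$ such that, as $x\to\infty$:*

*(i) (Errors) $x^\alpha\Pr(Z>x)\to c_Z$ and $x^\alpha\Pr(Z<-x)\to c_Z$.*

*(ii) (Latent variable) $x^\alpha\Pr(|X|>x)\to0$.*

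Part (i) covers Student errors and non-Gaussian symmetric stable errors. Their characteristic functions are positive, so the distribution of $X$ is then identified.

To motivate the result, suppose the current tails are $\theta$ times those of $Z$. The tails of the predictions are then $1+\theta$ times those of $Y$, so matching multiplies large predictions by $\tau_\theta=(1+\theta)^{-1/\alpha}$. This shrinks the large pseudo-observations. It also matches a large error $z$ to the outcome $\tau_\theta z$, which creates a new large pseudo-observation $-(1-\tau_\theta)z$ in the opposite tail. Adding the two contributions suggests that $\theta$ becomes
$$\Lambda(\theta)=\frac{\theta}{1+\theta}+(1-\tau_\theta)^\alpha .$$

For small $\theta$, shrinkage removes about $\theta^2$, and the new values add about $(\theta/\alpha)^\alpha$. Thus zero is unstable when $\alpha<2$. In that case, let $\theta_\alpha$ be the unique positive fixed point of $\Lambda$. When $\alpha\ge2$, let $\theta_\alpha=0$. For example, $\theta_{1/2}\approx1.52$, $\theta_1=1$, and $\theta_{3/2}\approx0.26$.

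**Theorem 1.** *Let Assumption 1 hold. There is a constant $C$, depending only on $\alpha$, with the following property. For every $\varepsilon>0$ there is an $x_0$ such that, for each $x\ge x_0$ and any starting values,*
$$\sup_{t\ge C\log N}\ \Pr\left(\left|\frac{1-\widehat F_t(x)}{\Pr(Z>x)}-\theta_\alpha\right|>\varepsilon\right)\to0\qquad\text{as }N\to\infty .$$
*The same holds for the left tail.*

The point $x$ does not move with $N$. Hence the theorem concerns a positive fraction of the pseudo-observations. Since $\Pr(X>x)/\Pr(Z>x)\to0$, we obtain the following.

**Corollary 1.** *Let Assumption 1 hold with $\alpha<2$. There is an $\varepsilon>0$ such that $\|\widehat F_t-F_X\|_\infty>\varepsilon$ with probability tending to one. This holds for any $t\ge C\log N$ when the algorithm starts at the true latent values, and it holds under every stationary distribution.*

Pooling late iterates does not help, because Theorem 1 is uniform in $t$ and so also applies to averages of the $\widehat F_t$.

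As an example, let $X$ be uniform and let $Z$ be Student with $3/2$ degrees of freedom. The fixed-permutation estimator is consistent by Proposition 1. Mallows' estimator instead reports power tails, with about a quarter of the tail mass of the errors.

**Remark: the source of the instability.** The largest errors and the largest outcomes come from different samples, so they do not line up. The proof shows that this produces a few large pseudo-observations at every iteration. These produce a greater number of somewhat smaller ones, and so on. The disturbance travels from scale $N^{1/\alpha}$ to a fixed scale in $O(\log N)$ iterations.

## 4 Light-tailed errors

For $\alpha\ge2$, Theorem 1 rules out one kind of failure but does not assert consistency. We first show that consistency holds in the normal model, which is Mallows' leading example.

**Theorem 2.** *Let $X$ and $Z$ be normal with positive variances. For any starting values and any $T_N\to\infty$,*
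$$\frac1{T_N}\sum_{t=1}^{T_N}\|\widehat F_t-F_X\|_\infty=o_p(1).$$
*In particular, a draw from any stationary distribution is consistent.*

The iterates need not be close to normal, so the proof has to control the iteration on all distributions with bounded second moments. It does so by combining a variance inequality with an entropy inequality.

One might hope that light tails and smoothness suffice in general. They do not. Let $\varphi$ denote the standard normal density.

**Theorem 3.** *For every $\delta>0$ there is a model with the following properties.*

*(i) $Z$ has an analytic density $f_Z$ with $\sup|f_Z/\varphi-1|\le\delta$, and a positive characteristic function.*

*(ii) The support of $X$ is an interval in $[-1,1]$, on which its density is smooth and bounded away from zero and infinity.*

*(iii) There are $\varepsilon,c>0$ such that, almost surely for all large $N$, every stationary distribution gives probability at most $e^{-cN}$ to the event $\|\widehat F-F_X\|_\infty\le\varepsilon$.*

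*The statement remains true if every update is truncated to $[-1,1]$.*

Proposition 1 applies to this model as well. In the construction, $X$ has two sharp peaks, and $f_Z$ carries small oscillations at many frequencies. An estimate that blurs the peaks fails to reproduce the oscillations in the density of $Y$. After reshuffling, this mismatch keeps the peaks blurred. Leaving the blurred states is exponentially less likely than entering them from near the truth.

The constants in this example are extreme. Unlike Theorem 1, it concerns the stationary distribution and does not show that the algorithm leaves the truth quickly.

## 5 Conclusion

Reshuffling can change what a matching algorithm estimates. With two-sided power tails of index below two, the estimate acquires the tails of the errors in logarithmically many iterations. With light tails, consistency holds in the normal model but not in general. We have not determined whether the algorithm is consistent for exactly normal errors and an arbitrary latent distribution. Errors with a single heavy tail also remain to be studied.

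# APPENDIX

## A Proofs

### A.1 Proof of Theorem 1

By rescaling we take $c_Z=1$. Assumption 1 implies $\Pr(\pm Y>x)\sim x^{-\alpha}$. Let $k(x)=Nx^{-\alpha}$. Let $n_t(x)$, $A(x)$ and $B(x)$ count the $\widehat X_i^{(t)}$, $Z_i$ and $Y_i$ that exceed $x$. A superscript minus denotes the count below $-x$.

Every statement below has a mirror image with the tails exchanged, and every bound is uniform in the starting values. For $t\ge1$, the update rule gives
$$n_t(x)+n_t^-(x)\le(A+A^-+B+B^-)(x/2).\tag{A1}$$

**One iteration.** Fix an iteration and a threshold $u>0$. We drop $t$ and write $\widehat X_i'$ for the updated values. An index $i$ has *type 1* if $|\widetilde Z_i|\le u$, and *type 2* if $|\widehat X_i|\le u<|\widetilde Z_i|$. The remaining indices are *collisions*, and $D$ is their number. Given the past, $D$ is hypergeometric. Its mean is $\#\{|\widehat X_i|>u\}\,\#\{|Z_i|>u\}/N$, and its variance is at most its mean.

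Let $v>0$ and $s(v)=\#\{S_i>v\}$. The set $\{S_i>v\}$ contains between $n(v+u)-D$ and $n(v-u)$ indices of type 1. It contains between $A(v+u)-D$ and $A(v-u)+D$ other indices. Hence
$$n(v+u)+A(v+u)-2D\le s(v)\le n(v-u)+A(v-u)+D.\tag{A2}$$
Since matching preserves order, the sets $\{S_i>v\}$ and $\{\widetilde Y_i>y\}$ are nested. Therefore
$$\begin{aligned}s(v)\ge B(y)\text{ and }S_i\le v&\ \Longrightarrow\ \widetilde Y_i\le y,\\ s(v)\le B(y)\text{ and }S_i> v&\ \Longrightarrow\ \widetilde Y_i> y.\end{aligned}\tag{A3}$$
Let $R(y)$ count the type 1 indices with $\widetilde Y_i>y$. Considering the two possible inclusions in turn gives
$$\min\{n(v+u),\,B(y)-A(v-u)\}-D\le R(y)\le\max\{n(v-u),\,B(y)-A(v+u)+D\}.\tag{A4}$$

**Amplification.** The next lemma shows that a small relative excess in one tail creates twice that excess, at a smaller scale, in the other.

**Lemma A1.** *Let $\alpha<2$. There are positive constants $\theta_0,c,C$, depending only on $\alpha$ and with $c\theta_0\le1/2$, such that the following holds. For $0<\theta\le\theta_0$, let $J=\lceil\theta^{-\alpha/2}\rceil$. There is an $x_*(\theta)$ such that, for all $x\ge x_*(\theta)$, $t\ge1$ and $N$,*
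$$\Pr\Big(n_t(x)\ge\theta k(x),\ \ n^-_{t+J}(c\theta x)<2\theta k(c\theta x)\Big)\le\frac{C\log^2(1/\theta)}{\theta^2k(x)}.$$

*Proof.* Set $u=\theta^4x$, $d=\theta^4k(x)$ and $\delta=\theta/\log(1/\theta)$. Let $G$ be the event that $A,A^-,B,B^-$ all lie between $(1-\delta)k$ and $(1+\delta)k$ on $[u/2,x]$.

The ratio $A(v)/(N\Pr(Z>v))$ is a martingale in $v$, with mean one and variance at most $1/(N\Pr(Z>v))$. The other three counts behave in the same way. For large $x$, Assumption 1 and Doob's inequality thus give $\Pr(G^c)\le C/(\delta^2k(x))$.

On $G$, (A1) bounds the conditional mean of $D$ by $Ck(u)^2/N$. This is at most $\theta^9k(x)$ for large $x$. By Chebyshev's inequality, the probability that $G$ holds and $D>d$ in one of the $J\le1/\theta$ iterations is at most $4/k(x)$.

Assume now that $G$ holds, that $D\le d$ throughout, and that $n_t(x)\ge\theta k(x)$. The remaining argument is deterministic, and $o(\cdot)$ refers to $\theta\to0$.

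Let $\ell=1-5\theta/\alpha$. Since $\alpha<2$, we have $\ell^J\to1$. For $v\in[\theta^2x,x]$,
$$B(\ell v+u)-A(v-2u)=(5\theta+o(\theta))k(v).$$
So (A4), applied with $v-u$ in place of $v$, shows that
$$\#\{i\text{ of type 1}:\widehat X_i'>\ell v\}\ge\min\{n(v),4\theta k(v)\}-d.\tag{A5}$$
By induction, $n_{t+j}(\ell^jx)\ge\theta k(x)-jd$. Thus $n_{t+j}(3x/4)\ge\theta k(x)/2$ for all $j\le J$.

In any of these iterations, take a type 2 index with $z=\widetilde Z_i\in(x/4,x/2]$. Let $b_0=4^{-\alpha-1}/\alpha$. Then $S_i\le z+u$, and (A2) gives
$$s(z+u)\ge\big(1+4^{-\alpha}\theta/2+o(\theta)\big)k(z)\ge B\big((1-b_0\theta)z\big).$$
By (A3), $\widehat X_i'\le-b_0\theta z<-x'$, where $x'=b_0\theta x/4$. There are $(4^\alpha-2^\alpha+o(1))k(x)$ such indices.

We add these to the type 1 indices counted by the mirror image of (A5). With $m_j=n^-_{t+j}(\ell^jx')$, we obtain
$$m_{j+1}\ge\min\{m_j,4\theta k(x')\}+\tfrac12(4^\alpha-2^\alpha)k(x).$$
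Now $\theta k(x')/k(x)=O(\theta^{1-\alpha})=o(J)$, again because $\alpha<2$. Hence $m_J\ge4\theta k(x')$. Since $\ell^J\ge2^{-1/\alpha}$ for small $\theta$, the lemma follows with $c=2^{-1/\alpha}b_0/4$. ∎

**The initial disturbance.** Continue to assume $\alpha<2$. Let $Z_{[j]}$ and $Y_{[j]}$ be the $j$-th largest error and outcome. Jointly for finitely many $j$,
$$N^{-1/\alpha}(Z_{[j]},Y_{[j]})\ \Rightarrow\ \big(\Gamma_j^{-1/\alpha},(\Gamma_j')^{-1/\alpha}\big),$$
where $\Gamma_j$ and $\Gamma_j'$ are the arrival times of two independent unit Poisson processes (Resnick, 1987).

For $\kappa$ a power of two, define
$$E_\kappa=\{\Gamma_j+\sqrt\kappa<\Gamma'_j<3\kappa\ \text{ for all }\kappa<j\le2\kappa\}.$$
Donsker's theorem and the law of large numbers give $\liminf\Pr(E_\kappa)>0$. By Fatou's lemma and the Hewitt–Savage zero-one law, infinitely many $E_\kappa$ occur almost surely. On $E_\kappa$, for $\kappa<j\le2\kappa$,
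$$\Gamma_j^{-1/\alpha}-(\Gamma_j')^{-1/\alpha}>a_\kappa:=\alpha^{-1}(3\kappa)^{-1-1/\alpha}\sqrt\kappa.$$
So, for any $\eta>0$ and $\kappa_0$, there is a finite set of powers of two above $\kappa_0$ such that, with probability at least $1-\eta-o(1)$, some $\kappa$ in the set satisfies
$$Z_{[j]}-Y_{[j]}>x_1:=a_\kappa N^{1/\alpha}\qquad\text{for all }\kappa<j\le2\kappa.\tag{A6}$$

Consider any iteration with $t\ge1$, and take $u=N^{3/(4\alpha)}$. By (A1), the conditional mean of $D$ is $O_p(N^{-1/2})$. With probability tending to one, $D=0$, and the finitely many $Z_{[j]}$ involved and their spacings exceed $2u$. Then (A2) gives
$$s(Z_{[j]}+u)\ge j-1\ge B(Y_{[j]}).$$
By (A3), the index paired with $Z_{[j]}$ has $\widehat X_i'\le Y_{[j]}-Z_{[j]}$. Under (A6), therefore,
$$n_{t+1}^-(x_1)\ge\kappa=\vartheta_1k(x_1),\qquad \vartheta_1:=\kappa a_\kappa^\alpha\asymp\kappa^{-\alpha/2}.$$
Note that $\vartheta_1^2k(x_1)\asymp\kappa^{1-\alpha/2}$, and that $\vartheta_1\le\theta_0$ when $\kappa_0$ is large.

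**Propagation to a fixed scale.** Apply Lemma A1 repeatedly, on alternating sides, with
$$\vartheta_{j+1}=\min\{2\vartheta_j,\theta_0\},\qquad x_{j+1}=c\vartheta_jx_j.$$
Fix a side and an $x\ge\max\{1,x_*(\theta_0)\}$. Stop at the last $j$ for which the bound concerns that side and $x_j\ge x$. The finitely many stages with $\vartheta_j<\theta_0$ have $x_j\asymp N^{1/\alpha}$, so the lemma applies at all stages for large $N$.

Since $k(x_j)$ grows geometrically, the failure probabilities sum to $O(\kappa^{\alpha/2-1}\log^2\kappa)$. Their total over powers of two above $\kappa_0$ is less than $\eta$ if $\kappa_0$ is large. At the last stage $x_j<x/(c\theta_0)^2$, so the count beyond $x$ is at least $\underline\theta k(x)$, where $\underline\theta=\theta_0(c\theta_0)^{2\alpha}$.

The number of iterations used is deterministic given $\kappa$, and it is at most $\lceil\theta_0^{-\alpha/2}\rceil\alpha^{-1}\log_2N+O(1)$. The initial disturbance is available at every iteration. For each $\kappa$ we can thus time the argument to end at any prescribed $t\ge C_1\log N$, where $C_1$ depends only on $\alpha$. As $\eta$ is arbitrary,
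$$\sup_{t\ge C_1\log N}\Pr\big(\min\{n_t(x),n_t^-(x)\}<\underline\theta k(x)\big)\to0.\tag{A7}$$

**Improving the bounds.** Say that *the tails lie in $[a,b]$ from time $T_N$* if the following holds. For every $\varepsilon>0$ and every sufficiently large fixed $x$, both $n_t(x)/k(x)$ and $n_t^-(x)/k(x)$ lie in $[a-\varepsilon,b+\varepsilon]$ with probability tending to one, uniformly in $t\ge T_N\ge1$. We claim that the tails then lie in $[\Lambda(a),\Lambda(b)]$ from time $T_N+1$.

Fix a small $\eta>0$, take $x$ large, and set $u=\eta^3x$. With probability tending to one, the following hold on $[\eta^2x,x/\eta^2]$, in both tails:
$$|A/k-1|\le\eta,\qquad|B/k-1|\le\eta,\qquad a-\eta\le n/k\le b+\eta.$$
Uniformity on this interval follows from monotonicity and a finite grid. By (A1) and Chebyshev's inequality, we may also assume $D\le\eta k(x/\eta)$. In the next two paragraphs, $o(1)$ refers to $\eta\to0$.

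The number of type 1 indices with $\widehat X_i'>x$ lies between $R(x+u)$ and $R(x-u)$. Apply (A4) with $v=x/\tau_a$ for the lower bound and $v=x/\tau_b$ for the upper bound. After division by $k(x)$, this number lies between $a/(1+a)-o(1)$ and $b/(1+b)+o(1)$.

For type 2 indices with $\eta x\le|\widetilde Z_i|\le x/\eta$, (A2) and (A3) give
$$\tau_b-o(1)\le\widetilde Y_i/\widetilde Z_i\le\tau_a+o(1).$$
After division by $k(x)$, the number of these with $\widehat X_i'>x$ therefore lies between $(1-\tau_a)^\alpha-o(1)$ and $(1-\tau_b)^\alpha+o(1)$. Type 2 indices with $|\widetilde Z_i|<\eta x$ have $|\widehat X_i'|\le4\eta x$, because $s(2\eta x)\ge B(3\eta x)$ in both tails. Collisions and indices with $|\widetilde Z_i|>x/\eta$ number $o(1)k(x)$. Adding the counts proves the claim.

**The limit.** The map $\Lambda$ is continuous and increasing. With $\tau=\tau_\theta$, the sign of $\Lambda(\theta)-\theta$ is that of $Q(\theta)-1$, where
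$$Q(\theta)=\frac{(1+\theta)(1-\tau)^\alpha}{\theta^2}=\frac{\tau^\alpha(1-\tau)^\alpha}{(1-\tau^\alpha)^2}.$$
If $\alpha\ge2$, then $Q<1$. If $\alpha<2$, then $Q(0+)=\infty$, $Q(\infty)=0$, and
$$\frac{d\log Q}{d\log\theta}=\frac{\tau(1-\tau^\alpha)}{1-\tau}-1-\tau^\alpha<\tau+\tau^2-1-\tau^\alpha<0.$$
Thus $\theta_\alpha$ is well defined, and the iterates of $\Lambda$ converge to it from every positive value.

By (A1) and (A7), the tails lie in $[a,2^{\alpha+2}]$ from time $C_1\log N$. Here $a=\underline\theta$ if $\alpha<2$, while $a=0$ and $C_1=1$ otherwise. Applying the claim a fixed, large number of times proves the theorem with $C=C_1+1$. ∎

### A.2 The population iteration

**Large deviations.** A *permuton* is a probability measure on $[0,1]^2$ with uniform marginals. Permutons form a compact set under weak convergence. A permutation $\sigma$ defines a permuton $\gamma_\sigma$ by spreading mass $1/N$ over each grid square $(i,\sigma(i))$. Let $I(\gamma)$ be the Kullback–Leibler divergence of $\gamma$ from Lebesgue measure, which is lower semicontinuous.

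For uniform $\sigma$, closed $\mathcal C$ and open $\mathcal O$, we have (Trashorras, 2008; Kenyon *et al.*, 2020, Theorem 1)
$$\limsup\tfrac1N\log\Pr(\gamma_\sigma\in\mathcal C)\le-\inf_{\mathcal C}I,\qquad\liminf\tfrac1N\log\Pr(\gamma_\sigma\in\mathcal O)\ge-\inf_{\mathcal O}I.\tag{A8}$$
In particular, $\gamma_\sigma$ converges almost surely to Lebesgue measure.

**Updates.** Let $\mu,\nu,\rho$ be distributions for the pseudo-observations, errors and outcomes, and let $(U_1,U_2)\sim\gamma$. Set
$$\widehat X=F_\mu^{-1}(U_1),\qquad\widetilde Z=F_\nu^{-1}(U_2),\qquad S=\widehat X+\widetilde Z.$$
An *update* is the distribution of $\widehat X'=\widetilde Y-\widetilde Z$, where $\widetilde Y\sim\rho$ is comonotone with $S$. One iteration of the algorithm is an update with the three empirical distributions and $\gamma=\gamma_\sigma$, where $\sigma$ is a uniform permutation of ranks.

If $\nu$ and $\gamma$ have densities, so does $S$. Then $\widetilde Y=T(S)$ with $T=F_\rho^{-1}\circ F_S$, and the update is unique. We denote it by $\Psi(\mu,\gamma)$, and by $\Phi(\mu)$ when $\gamma$ is Lebesgue measure. Let $V(\mu)=\int x^2d\mu$, and let $\mu_0$ be the distribution of $X$.

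**Lemma A2.** *Let $(\mu_n,\nu_n,\rho_n,\gamma_n)\to(\mu,\nu,\rho,\gamma)$ weakly, where $\nu$ and $\gamma$ have densities. Then any corresponding updates converge weakly to $\Psi(\mu,\gamma)$. If $V(\nu_n)\to V(\nu)<\infty$ and $V(\rho_n)\to V(\rho)<\infty$, their second moments converge too.*

*Proof.* The quantile functions converge continuously outside a countable set, so $(\widehat X_n,\widetilde Z_n)\Rightarrow(\widehat X,\widetilde Z)$. The triples that include $\widetilde Y_n$ are tight, and comonotonicity is preserved under weak limits. Every limit therefore has $\widetilde Y=T(S)$. Under the moment condition, $(\widetilde Y_n-\widetilde Z_n)^2$ is uniformly integrable. ∎

### A.3 Proof of Proposition 1

Let $y$, $\widehat s$ and $s^0$ be the sorted vectors of outcomes, of predictions at the estimator, and of predictions at the feasible point $(F_X^{-1}(i/(N+1)))_i$. Sorting does not increase sup-norm distances, so $\|\widehat s-s^0\|_\infty\le2\overline C$. By optimality,
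$$\tfrac1N\|\widehat s-s^0\|_2^2\le\tfrac2N\langle y-s^0,\widehat s-s^0\rangle\le\tfrac{4\overline C}N\|y-s^0\|_1.$$
Almost surely, the empirical distributions of $y$ and $s^0$ converge to that of $Y$, and they are uniformly integrable. The right-hand side thus tends to zero.

The linear interpolants of the estimates, extended as constants near the endpoints, are uniformly bounded and Lipschitz. Let $H$ be a uniform limit along a subsequence. Since $\gamma_\sigma$ tends to Lebesgue measure, $H(U)+Z$ is distributed as $Y$, with $U$ uniform and independent of $Z$. Dividing characteristic functions shows that $H(U)$ is distributed as $X$. As $H$ is continuous and nondecreasing, $H=F_X^{-1}$. ∎

### A.4 Proof of Theorem 2

By affine equivariance, take $Z\sim\mathcal N(0,1)$ and $X\sim\mathcal N(0,v_0)$.

**Reduction to invariant measures.** Condition on the data and the starting values. Almost surely for large $N$, all $\widehat\mu_t$ with $t\ge1$ lie in the weakly compact set $\mathcal K=\{V\le2v_0+5\}$. The map $\Phi:\mathcal K\to\mathcal K$ is continuous by Lemma A2. By the same lemma and compactness, the Prokhorov distance between $\widehat\mu_{t+1}$ and $\Phi(\widehat\mu_t)$ tends to zero in probability, uniformly in $t\ge1$.

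Draw $t$ uniformly from $\{1,\dots,T_N\}$. Every limit $\Pi$ of the distribution of $\widehat\mu_t$ is then invariant under $\Phi$. Since $F_X$ is continuous, it suffices to show that $\Pi$ is concentrated at $\mu_0$.

**A variance inequality.** For $\mu\in\mathcal K$, the map $T$ is analytic and $T'=f_S/f_Y(T)$. Let $\mathrm H$ denote differential entropy. We have $f_S\le1$ and $\mathrm H(S)\le\frac12\log(2\pi e(1+V(\mu)))$. Hence $\mathbb E|\log T'(S)|$ is bounded on $\mathcal K$, and
$$\mathbb E\log T'(S)=\mathrm H(Y)-\mathrm H(S)\ge\frac12\log\frac{1+v_0}{1+V(\mu)},\tag{A9}$$
with equality only if $S$ is centered normal.

Gaussian integration by parts gives $\mathbb E[\widetilde ZT(S)]=\mathbb ET'(S)$. By Jensen's inequality and (A9),
$$V(\Phi(\mu))=v_0+2-2\,\mathbb ET'(S)\le v_0+2-2\sqrt{\frac{1+v_0}{1+V(\mu)}}.\tag{A10}$$
This inequality holds whenever $V(\mu)<\infty$, and also when $v_0=0$.

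The right-hand side is increasing in $V(\mu)$, and it is strictly less than $V(\mu)$ when $V(\mu)>v_0$. Applying this to the essential supremum of $V$ under $\Pi$ shows that $V(\mu)\le v_0$ almost surely. By (A9), for $\Pi$-almost every $\mu$,
$$\mathbb E\log T'(S)\ge0,\quad\text{with equality only if }\mu=\mu_0.\tag{A11}$$

**An entropy inequality.** Every $\Phi(\mu)$ has a density. To see this, write $\widehat X'=\widehat X+g(\widehat X+\widetilde Z)$, where $g(s)=T(s)-s$ is analytic. If $g$ is nonconstant, $\widehat X'$ has a density given $\widehat X$. If $g$ is constant, characteristic functions give $\Phi(\mu)=\mu_0$. By invariance, $\Pi$-almost every $\mu$ has a density $f_\mu$.

Now draw $\mu\sim\Pi$, and then draw $\widehat X\sim\mu$ and $\widetilde Z$ independently. Define
$$L=\frac{f_{\Phi(\mu)}(\widehat X')\,T'(S)}{f_\mu(\widehat X)},\qquad\Delta=\log f_{\Phi(\mu)}(\widehat X')-\log f_\mu(\widehat X).$$
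Given $(\mu,\widetilde Z)$, the change of variables $x\mapsto T(x+\widetilde Z)-\widetilde Z$ shows that $\mathbb EL\le1$. Moreover $\Delta\le L-1-\log T'(S)$, so $\Delta^+$ is integrable.

The two logarithms in $\Delta$ have the same distribution, by invariance. If we truncate each to $[-n,n]$, their difference has mean zero and is at most $\Delta^+$. Fatou's lemma gives $\mathbb E\Delta\ge0$. Consequently the average of $\mathbb E\log T'(S)$ under $\Pi$ is at most zero. Together with (A11), this shows that $\mu=\mu_0$ almost surely. ∎

### A.5 Proof of Theorem 3

We construct a set of distributions that excludes $\mu_0$ and is much harder to leave than to enter from near $\mu_0$.

**A problem on the circle.** Fix an integer $K\ge2$, and let $r=1-K^{-2}$. Set $\beta_k=-\beta_{-k}=1/\log(k+1)$ for $1\le k\le K$, and $\beta_k=0$ for all other $k$. Define
$$w(x)=\sum_k\sqrt{k\beta_k}\,e^{ikx},$$
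and let $W$ be its periodic antiderivative with mean zero. For a distribution $m$ on $\mathbb R/2\pi\mathbb Z$, write $m_j=\int e^{-ijx}dm$ and
$$\mathcal E(m)=\sum_{j\ge1}\frac{r^j}j|m_j|^2.$$
This functional is convex, weakly continuous and rotation invariant. At a point mass it equals $2\log K>1$.

Let $\lambda>0$ be small, and put $G(y)=y+\lambda W(y)$. Draw $\xi\sim m$, and then draw $\zeta$ with density $(1+\lambda w(\zeta-\xi))/2\pi$. For $a\in\mathbb R$, define $y$ by
$$G(y)=\zeta+\lambda(m*W)(\zeta)+a.\tag{A12}$$
Let $\Xi_a(m)$ be the distribution of $\xi+y-\zeta$ modulo $2\pi$.

**Lemma A3.** *For $K$ large, and then $\lambda$ small enough, $\mathcal E(m)\le1$ implies $\mathcal E(\Xi_a(m))\le1-\lambda^2/2$ for all $a$.*

*Proof.* Rotating $\xi$ and $\zeta$ by $a$ reduces the problem to $a=0$. Let $g=m*W-W$. Then $y-\zeta=\lambda g(\zeta)-\lambda^2(wg)(\zeta)+O(\lambda^3)$, uniformly in $m$.

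Write $c_k=\beta_k(1-m_k)$, and let $p$ and $q$ be the averages of $wg$ and $g^2$ over the circle. Then
$$\mathbb E[g(\zeta)\mid\xi]=i\lambda\sum_kc_ke^{ik\xi},\qquad q=2\sum_{k=1}^K\frac{\beta_k}k|1-m_k|^2.$$
By Taylor expansion, the $j$-th coefficient of $\Xi_0(m)$ is
$$m_j+\lambda^2\Big(-\frac{qj^2}2m_j+ijp\,m_j+j\sum_lc_{j-l}m_l\Big)+O(j^3\lambda^3).$$
With $\mathcal A=\sum_{j\ge1}jr^j|m_j|^2\ge\mathcal E(m)$, it follows that
$$\mathcal E(\Xi_0(m))-\mathcal E(m)=\lambda^2\Big(-q\mathcal A+2\operatorname{Re}\sum_{j\ge1}\sum_{l\in\mathbb Z}r^jc_{j-l}\overline{m_j}\,m_l\Big)+O(\lambda^3).\tag{A13}$$
The remainder may depend on $K$. We bound the double sum using constants $C$ that do not. Note that $r^K\ge1-1/K\ge1/2$.

*Terms with $l\ge1$.* Since $\overline{c_k}=-c_{-k}$, these contribute $\sum_{j,l\ge1}(r^j-r^l)c_{j-l}\overline{m_j}m_l$. For $|j-l|\le K$ we have $|r^j-r^l|\le(2/K)r^{(j+l)/2}$. Also $\sum_k|c_k|\le CK$. By Cauchy–Schwarz, the contribution is at most $C\mathcal A$.

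*Terms with $l=0$.* These contribute at most $4\sum_{j\le K}|m_j|/\log(j+1)\le C\sqrt{\mathcal A}$, because $\sum_j1/(j\log^2(j+1))$ is finite.

*Terms with $l\le-1$.* These contribute at most
$$8\sum_{1\le j,l\le K}\frac{|m_j||m_l|}{\log((j+1)(l+1))}\le C\mathcal A.$$
Here we used Mulholland's inequality, $\sum_{j,l\ge2}x_jx_l/\log(jl)\le\pi\sum_{j\ge2}jx_j^2$ (Hardy *et al.*, 1952, Theorem 343).

Finally, $|1-m_k|^2\ge\frac12-|m_k|^2$ and $\mathcal E(m)\le1$ imply $q\ge\sum_{k=1}^K\beta_k/k-6$. This diverges with $K$. For large $K$, the bracket in (A13) is therefore at most
$$-(q-C)\mathcal A+C\sqrt{\mathcal A}\le-\mathcal A+\tfrac14.$$
Hence $\mathcal E(\Xi_0(m))\le(1-\lambda^2)\mathcal E(m)+\lambda^2/4+O(\lambda^3)$, which proves the lemma. ∎

**The errors.** Fix $K$ and $\lambda$ as in Lemma A3, with $\lambda$ so small that
$$\lambda\|w\|_\infty\le\tfrac12\min\{\delta,1\},\qquad4\lambda^2\|W\|_\infty^2\sum_{j\ge1}jr^j<1.\tag{A14}$$
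For $h>0$, let $f_Z(z)$ be proportional to $\varphi(z)(1+\lambda w(z/h))$. The normalizing constant tends to one as $h\to0$. The characteristic function is a positive combination of Gaussian functions. Thus (i) holds for small $h$.

Let $\mathcal E_h(\mu)$ be the value of $\mathcal E$ at the distribution of $\widehat X/h$ modulo $2\pi$, where $\widehat X\sim\mu$. Call the model *$\eta$-regular* if $h\le\eta$, $|X|\le\eta$, and $\mathbb E|e^{iX/h}-1|\le\eta$. As $\eta\to0$, such models satisfy
$$f_Y(y)=\varphi(y)(1+\lambda w(y/h))+o(1),\quad\text{uniformly in }y.\tag{A15}$$

**Lemma A4.** *There are $\bar v,\eta\in(0,1)$ such that, in every $\eta$-regular model, $V(\mu)\le\bar v$, $\mathcal E_h(\mu)\le1$ and $I(\gamma)\le\eta$ imply*
$$V(\Psi(\mu,\gamma))<\bar v,\qquad\mathcal E_h(\Psi(\mu,\gamma))<1.\tag{A16}$$

*Proof.* We begin with the second inequality. It suffices to show that $\limsup\mathcal E_h(\Psi(\mu,\gamma))\le1-\lambda^2/2$ along any sequence that satisfies the hypotheses with $\bar v,\eta\to0$.

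Divide the line into cells $[2\pi hj,2\pi h(j+1))$. Let $\varphi_h(s)$ be the average of $\varphi$ over the cell containing $s$. By Pinsker's inequality and $V(\mu)\to0$, the distribution of $(\widehat X,S)$ is within $o(1)$ in total variation of
$$\mu(dx)\,\varphi_h(s)\big(1+\lambda w((s-x)/h)\big)\,ds.\tag{A17}$$
Under (A17), the pair $(\xi,\zeta)=(\widehat X/h,S/h)$ modulo $2\pi$ is distributed as in the circle problem, for an $m$ with $\mathcal E(m)\le1$. It is independent of the cell containing $S$.

The actual density of $S$ is $\varphi_h(s)(1+\lambda(m*w)(s/h))+e(s)$, with $\|e\|_1\to0$. Fix $R>0$. Call a cell in $[-R,R]$ *good* if the integral of $|e|$ over it is at most $h\|e\|_1^{1/2}$. The other cells in $[-R,R]$ have total length $o(1)$.

On a good cell with left endpoint $s_0$, uniformly,
$$F_S(s)-F_S(s_0)=h\varphi(s_0)\Big(\big[\zeta+\lambda(m*W)(\zeta)\big]_{s_0/h}^{s/h}+o(1)\Big).$$
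Both $S$ and $Y$ tend to a standard normal, so $T$ tends to the identity uniformly on $[-R,R]$. By (A15), $f_Y$ is bounded below near this interval. Hence $T(s)-T(s_0)=O(h)$, and
$$F_Y(T(s))-F_Y(T(s_0))=h\varphi(s_0)\big(G(T(s)/h)-G(T(s_0)/h)+o(1)\big).$$

The two left-hand sides are equal, and $G'\ge1/2$. On each good cell, $(T(s)-s)/h$ is therefore within $o(1)$ of the quantity $y-\zeta$ in (A12), for an $a$ that depends on the cell.

Recall that $\widehat X'=\widehat X+T(S)-S$. Each Fourier coefficient of $\widehat X'/h$ thus differs from that of a mixture of the $\Xi_a(m)$ by at most $o(1)+2\int_{|s|>R}\varphi$. Lemma A3 and convexity give the desired bound on letting $R\to\infty$.

Now fix the resulting $\bar v$, and let $\eta\to0$. Along a subsequence, $\mu$ tends to a limit with $V\le\bar v$. Also $\gamma$ tends to Lebesgue measure, and $Y$ and $Z$ tend to standard normals together with their second moments. Lemma A2 and (A10) with $v_0=0$ give
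$$\limsup V(\Psi(\mu,\gamma))\le2-2/\sqrt{1+\bar v}<\bar v.$$
So the first inequality holds after decreasing $\eta$. ∎

**The latent distribution.** Fix an integer $M$ with $M^{-2}\le\eta$. Let $X/h$ have a smooth positive density on $[-2\pi M,2\pi M]$, and let it converge as $h\to0$ to the distribution with mass $1/2$ at each endpoint. For small $h$, the model is $\eta$-regular, (ii) holds, and $\mathcal E_h(\mu_0)>1$.

Let $\gamma_0$ be the permuton with density
$$1+\frac{\operatorname{sgn}(u_1-1/2)\,(2u_2-1)}{2M}.$$
Bounding $I$ by the $\chi^2$-divergence gives $I(\gamma_0)\le\eta/12$. We claim that $\Psi(\mu_0,\gamma_0)$ satisfies (A16) for small $h$.

Since $|\widehat X|,|X|\le2\pi Mh$, we have $|T(s)-s|\le4\pi Mh$. The second moment of the update is thus $O(h^2)$.

Given $U_1$, the error has density $f_Z(1\pm(2F_Z-1)/(2M))$, while $\widehat X/h\to\pm2\pi M$ with the same sign. We integrate this density between $s-\widehat X$ and $s$, which is asymptotically $M$ full periods of $w(\cdot/h)$. This yields
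$$F_S(s)=F_Z(s)-\pi h\varphi(s)(2F_Z(s)-1)+o(h).$$
The same calculation under independence gives $F_Y(s)=F_Z(s)+o(h)$. By (A15), locally uniformly in $s$,
$$G(T(s)/h)-G(s/h)=-\pi(2F_Z(s)-1)+o(1).$$

Modulo $2\pi$, the variable $\widehat X'/h$ is therefore within $2\lambda\|W\|_\infty+o_p(1)$ of $-\pi(2F_Z(S)-1)$, which is asymptotically uniform on the circle. Its $j$-th Fourier coefficient has modulus at most $2j\lambda\|W\|_\infty+o(1)$. The claim follows from (A14). We now fix such an $h$.

**The stationary distribution.** Condition on data whose empirical distributions and second moments converge. The set
$$\mathcal T=\{\mu:V(\mu)\le\bar v,\ \mathcal E_h(\mu)\le1\}$$
is weakly compact and does not contain $\mu_0$.

There is an open neighborhood of $\{I\le\eta\}$ such that, for large $N$, no permutation in it moves a state in $\mathcal T$ out of $\mathcal T$. Otherwise, compactness would give a sequence of such moves with $N\to\infty$, states tending to some $\mu\in\mathcal T$, and permutons tending to some $\gamma$ with $I(\gamma)\le\eta$. This would contradict Lemmas A2 and A4. By (A8), the probability of leaving $\mathcal T$ in one step is at most $e^{-\eta N/2}$ for large $N$, uniformly over its states.

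Let $\mathcal B=\{\mu:\|F_\mu-F_X\|_\infty\le\varepsilon\}$. For small $\varepsilon$, this set is disjoint from $\mathcal T$. By Lemma A2 and the claim about $\gamma_0$, we can also choose $\varepsilon$ and an open neighborhood of $\gamma_0$ so that, for large $N$, every permutation in that neighborhood moves every state in $\mathcal B$ into $\mathcal T$. By (A8), this move has probability at least $e^{-\eta N/4}$.

Under a stationary distribution $\Pi_N$, the flow into $\mathcal T$ equals the flow out of it. Hence
$$\Pi_N(\mathcal B)\,e^{-\eta N/4}\le e^{-\eta N/2},$$
which proves (iii) with $c=\eta/4$.

Lastly, truncation to $[-1,1]$ is continuous and does not increase $V$. In both bounds on $\mathcal E_h$ of an update, $\widehat X'$ tends to zero in probability, so truncation changes its distribution by $o(1)$ in total variation. The same proof therefore applies to the truncated algorithm. ∎
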